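# Trees and Topology Below the Recovery Threshold of Local Edge Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a graph reveals under $\varepsilon$-edge local differential privacy when it is too sparse for any latent position to be recovered. Suppose that edges are privatized independently and that the average degree is polynomially smaller than $\sqrt n/\varepsilon$. We prove that, uniformly over all graphons, the most informative private graph is asymptotically equivalent in Le Cam's sense to finitely many tree densities observed in Gaussian noise. This gives the exact limiting error for testing one graphon against another. The trees carry topology: for generic smooth kernels on a manifold, all Betti numbers can be recovered at degree $n^{1/2-c}$. Finally, we find the minimax rate, including its logarithmic factors, for the persistence diagram of a generalized random dot-product graph whenever privacy noise dominates sampling error.

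## 1 Introduction

The edges of a network are often confidential, while its overall shape is of scientific interest. Local differential privacy protects the edges by randomizing them before they are collected. For a graph with $n$ vertices, sparsity $\rho$ and privacy budget $\varepsilon\le1$, the signal that survives is measured by

$$\theta=4n\rho^2\sinh^2(\varepsilon/2)\asymp n\rho^2\varepsilon^2 .$$

Thus $\theta\asymp1$ corresponds to average degree $\sqrt n/\varepsilon$.

Vishwanath and Hehir [1] studied generalized random dot-product graphs (GRDPGs) in this setting. They showed that uniform recovery of the latent positions has error at least $\sqrt{\log n/\theta}$. They estimated the positions with error $\log n/\sqrt\theta$, and deduced the same bound for the persistence diagram. This leaves two questions: (i) *What does the private graph reveal when $\theta$ is small?* (ii) *Does recovering the shape of the latent space require recovering its points?*

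**Graphons and trees.** We answer the first question for all graphons, with no assumption on rank or smoothness. The answer involves only the homomorphism densities of trees. Graphons whose tree densities all agree are called *fractionally isomorphic* [2].

**Contributions.** Our main results are as follows.

- The divergence between any two private graph models is bounded by a sum over trees, with a sharp leading constant (Theorem 1).
- If $n\theta^{k+1}\to0$, the private graph is asymptotically equivalent to Gaussian observations of the densities of trees with at most $k$ edges (Theorem 2).
- We find the exact testing limit for graphons with different tree densities. Fractionally isomorphic graphons are contiguous for $\theta<4$, and the constant $4$ is sharp (Theorem 3).
- For generic kernels, the homology of a latent manifold is recoverable at $\theta=n^{-c}$, where the data say asymptotically nothing about any single position (Theorem 4).
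- We determine the minimax rate for persistence diagrams. Under a generic rank condition, consistency is possible exactly when $\theta\ge n^{-o(1)}$ (Theorem 5).

**Related Work.** The degree requirement $\sqrt n$ appears for block models in [3]. Signed subgraph counts go back to Janson [4]. They yield low-degree thresholds for testing between two planted models [5, 6], and signed trees appear in recent work on planted matchings [7] and two-sample testing [8]. Our lower bounds hold against all tests and allow two arbitrary graphons.

The comparison of a dense noisy graph with a sparse one is the information-percolation method of Polyanskiy and Wu [9]; see also [10, 11]. There it is used to rule out reconstruction. We compare with a sparse graph whose edge labels are deliberately weak. This loses nothing to first order, which is what allows us to prove sufficiency.

Bickel, Chen and Levina [12] used walk counts to identify non-private models, under a rank condition like the one in Section 3.4. Theorem 4(ii) is an analogue of Takens' embedding theorem [13]. Persistence diagrams are estimated from non-private graphs in [14] and from noiseless samples in [15]. For compact supports observed in additive noise, [16] gives an upper bound $(\log\log n)^L/\log n$ with $L>2$, and a nearly matching lower bound. Our use of polynomials and moment matching follows the standard approach for mixtures [17].

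## 2 Background

**Notation.** For a graph $H$, we write $v(H)$, $e(H)$ and $\operatorname{aut}(H)$ for its numbers of vertices, edges and automorphisms. Sums over trees $T$ run over isomorphism classes with at least one edge. Constants $c,C>0$ may change between lines and depend only on parameters declared fixed. The parameters $\varepsilon,\rho\in(0,1]$ are known and may vary with $n$. Note that $\theta\le2n$.

### 2.1 Differential Privacy for Graphs

**Definition 1.** A mechanism is *edge-wise* $\varepsilon$-private if it passes each adjacency bit $A_{ij}$, $i<j$, independently through a channel whose two output laws satisfy $e^{-\varepsilon}Q_0\le Q_1\le e^\varepsilon Q_0$.

It is *vertex-wise* $\varepsilon$-private if each vertex sends one message, computed from its row of $A$ using private and public randomness. Changing one entry of the row may change the law of the message by a factor of at most $e^\varepsilon$.

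The edge-wise model is that of [1], and we use it unless stated otherwise. The mechanism *edgeFlip* flips each bit with probability $\pi=1/(e^\varepsilon+1)$. Denote its output by $Z$.

Every edge-wise mechanism is a post-processing of $Z$ [18]: on seeing the flipped bit $z$, sample from $(e^\varepsilon Q_z-Q_{1-z})/(e^\varepsilon-1)$. It therefore suffices to study edgeFlip.

### 2.2 Graphons, GRDPGs and Persistence Diagrams

A *graphon* is a symmetric measurable function $W:\mathcal X^2\to[0,1]$ on a probability space $(\mathcal X,\nu)$. Draw $X_1,\dots,X_n$ independently from $\nu$, and then draw $A_{ij}\sim\operatorname{Ber}(\rho W(X_i,X_j))$ independently. Let $P_W$ be the resulting law of $Z$, and put

$$t(H,W)=\mathbb E\prod_{ij\in E(H)}W(X_i,X_j).$$

With $\sigma^2=1-2\pi$, we have $\theta=n\sigma^4\rho^2/(\pi(1-\pi))$. The adjusted entries $\check A_{ij}=(Z_{ij}-\pi)/(\sigma^2\rho)$ satisfy

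$$\mathbb E[\check A_{ij}\mid X]=W(X_i,X_j),\quad |\check A_{ij}|\le C\sqrt{n/\theta},\quad \operatorname{Var}(\check A_{ij}\mid X)=\frac n\theta\Big(1+O\big(\sqrt{\theta/n}\big)\Big).\tag{1}$$

A GRDPG [19] has $W(x,y)=x^\top Jy$ on a compact subset of $\mathbb R^d$, where $J=\operatorname{diag}(\mathbf 1_p,-\mathbf 1_q)$ and $p\ge1$. Write

$$\mu=\mathbb EX_1,\qquad \Delta=\mathbb EX_1X_1^\top\succ0,\qquad \Lambda=\Delta J.$$

We call $\nu$ *canonical* if $\Delta$ is diagonal. This is no restriction. If $\Delta^{1/2}J\Delta^{1/2}=UDU^\top$ is a spectral decomposition with $\operatorname{sgn}D=J$, then

$$Q=|D|^{1/2}U^\top\Delta^{-1/2}\tag{2}$$

satisfies $Q^\top JQ=J$ and makes $\nu$ canonical. A $J$-preserving linear map between two canonical versions intertwines their matrices $\Lambda$, so it is block diagonal and hence orthogonal.

For compact $S\subset\mathbb R^d$, let $S^r$ be its closed $r$-neighborhood, and let $\operatorname{Dgm}(S)$ be the persistence diagram of $(S^r)_{r\ge0}$. The bottleneck distance $W_\infty$, maximized over homological degrees, is at most the Hausdorff distance $d_H$ [20].

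A law $\nu$ is *$(a,b)$-standard* if $\nu(B(x,r))\ge ar^b$ for all $x\in\operatorname{supp}\nu$ and $0<r\le1$.

## 3 Main Results

We state and discuss the results here. All proofs are in Appendix B.

### 3.1 A Divergence Bound under edgeFlip

**Theorem 1.** *Let $\theta\le1/64$ and $\bar\theta=\theta(1+4\sqrt\theta)^3$. For all $n$ and all graphons $W,V$,*

$$\operatorname{KL}(P_W\|P_V)\le\frac n2\sum_{T}\frac{\bar\theta^{\,e(T)}}{\operatorname{aut}(T)}\big(t(T,W)-t(T,V)\big)^2+9\bar\theta^3 .$$

In other words, a tree with $k$ edges is observed with effective sample size of order $n\theta^k$. All graphs containing a cycle together contribute only $O(\theta^3)$. Neither law needs to be close to a product measure.

### 3.2 Equivalence with Tree Densities

**Theorem 2.** *Fix $k\ge1$ and suppose $n\theta^{k+1}\to0$. Let $G_W$ be the law of*

$$y_T=t(T,W)+\sqrt{\frac{\operatorname{aut}(T)}{n\theta^{e(T)}}}\;\xi_T,\qquad e(T)\le k,$$

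*where the $\xi_T$ are independent standard normal variables. There are Markov kernels $\mathsf K_n,\mathsf K_n'$, not depending on $W$, such that*

$$\sup_W\operatorname{TV}(\mathsf K_nP_W,G_W)\to0\qquad\text{and}\qquad\sup_W\operatorname{TV}(\mathsf K_n'G_W,P_W)\to0,$$

*where the suprema run over all graphons.*

This is asymptotic equivalence in the sense of Le Cam [21]. Every decision problem about $W$ with bounded loss has the same limiting risks in the two experiments.

For example, take $\varepsilon=1$. At degree $n\rho\ll n^{1/4}$, only the edge density survives. At $n\rho\ll n^{1/3}$, only the edge density and the degree variance survive. Trees with $k$ edges become visible at $n\rho\asymp n^{1/2-1/(2k)}$.

**Theorem 3.** *Fix graphons $W$ and $V$.*

*(i) Suppose some tree has different densities in $W$ and $V$, and let $k$ be the least number of edges in such a tree. If $n\theta^k\to\lambda\in[0,\infty]$, then*

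$$\operatorname{TV}(P_W,P_V)\to\mathbb P\Big(|N(0,1)|\le\tfrac12\sqrt{\lambda D_k}\Big),\qquad D_k=\sum_{e(T)=k}\frac{(t(T,W)-t(T,V))^2}{\operatorname{aut}(T)}.$$

*(ii) If $W$ and $V$ are fractionally isomorphic and $\limsup\theta<4$, then $P_W$ and $P_V$ are mutually contiguous. For every fixed $\theta>4$, some fractionally isomorphic pair has $\operatorname{TV}(P_W,P_V)\to1$.*

Thus, when $\theta\ge n^{-o(1)}$ and $\limsup\theta<4$, the private graph identifies exactly the fractional isomorphism class.

### 3.3 Homology Below the Threshold

Individual positions are hidden when $\theta\to0$. By (4) below, moving one $X_i$ arbitrarily changes the conditional law of $Z$ by at most $\theta/2$ in Kullback–Leibler divergence. This holds even if $W$ and all the other positions are known. The shape of the latent space can nevertheless be recovered.

Let $M$ be a closed smooth manifold of dimension $d_0\ge1$, with a probability measure $\nu$ and a smooth graphon $W$. Regard $W$ as an integral operator on $L^2(\nu)$, and define the *walk map*

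$$\Phi_W=(W\mathbf 1,W^2\mathbf 1,\dots,W^r\mathbf 1):M\to[0,1]^r,\qquad r=2d_0+1 .$$

For $0<\tau\le1$, let $\mathcal M(d_0,a,\tau)$ consist of the triples $(M,\nu,W)$ such that $\Phi_W$ is an embedding, its image has reach at least $\tau$, and the law of $\Phi_W(X_1)$ is $(a,d_0)$-standard. The manifold, the measure and the kernel are all unknown.

**Theorem 4.** *(i) Fix $d_0,a,\tau$. There is an integer $k\le C(d_0,a)\,\tau^{-1}\log(2/\tau)$ with the following property. If $n\theta^k\to\infty$, then an estimator based on $Z$ returns all Betti numbers of $M$ with probability tending to one, uniformly over $\mathcal M(d_0,a,\tau)$.*

*(ii) Fix $M$ and a measure $\nu$ with smooth positive density. Among smooth symmetric kernels $W:M^2\to(0,1)$, those for which $\Phi_W$ is an embedding form an open dense set in the $C^\infty$ topology. Each of them belongs to some class $\mathcal M(d_0,a,\tau)$.*

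For fixed $\varepsilon$, any degree $n\rho\gg n^{1/2-1/(2k)}$ therefore suffices. Some genericity is necessary. A kernel with constant degree function is fractionally isomorphic to a constant, so Theorem 1 makes its latent space invisible when $\theta\to0$.

### 3.4 Minimax Rates for Persistence Diagrams

Let $\mathcal P$ be the class of canonical GRDPG laws that are $(a,b)$-standard, are supported in $B(0,1/\kappa)$, and satisfy $\Delta\succeq\kappa I$. Let $\mathcal P^\circ$ be the subclass for which

$$K=[\,\mu\mid\Lambda\mu\mid\cdots\mid\Lambda^{d-1}\mu\,]$$

has least singular value at least $\kappa$. The matrix $K$ is invertible exactly when the diagonal entries of $\Lambda$ are distinct and no coordinate of $\mu$ vanishes.

For a class $\mathcal Q$, let $\mathfrak R_n(\mathcal Q)$ be the infimum of those $r$ for which some mechanism and estimator $\hat{\mathsf D}$ achieve

$$\sup_{\nu\in\mathcal Q}\mathbb P\Big(W_\infty\big(\hat{\mathsf D},\operatorname{Dgm}(\operatorname{supp}\nu)\big)>r\Big)\le\tfrac14 .$$

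Define $m>0$ and $\psi_n$ by

$$\Big(1+\frac m\theta\Big)^m=n,\qquad\psi_n=\frac{\log(m+2)}{m+2}.\tag{3}$$

**Theorem 5.** *Fix $p,q$ with $d\ge2$, fix $b>1$, and fix sufficiently small $a,\kappa>0$. The following hold for all large $n$ and all $\varepsilon,\rho\in(0,1]$.*

*(i) We have*
$$c\,\psi_n\le\mathfrak R_n(\mathcal P^\circ)\le C\Big(\psi_n+(\log n/n)^{1/b}\Big).$$

*(ii) The same bounds hold for $\mathcal P$ if $\theta\ge C$. If $\theta\le1/64$, then $\mathfrak R_n(\mathcal P)\ge c$.*

*(iii) If $d\ge3$ and $\varepsilon$ is fixed, the lower bound in (i) also holds for vertex-wise mechanisms.*

The term $(\log n/n)^{1/b}$ is the usual error when the positions are observed exactly [15]. It is $O(\psi_n)$ whenever $b\le2$ or $\theta\le n^{1/b}$, and then the two bounds match. The rate takes the following forms.

| Signal | Order of $\psi_n$ |
|---|---|
| $\theta=n^{-\alpha}$, fixed $0<\alpha\le1/2$ | $\alpha\log(1/\alpha)$ |
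| $\theta\asymp1$ | $(\log\log n)^2/\log n$ |
| $\theta\ge\log n$ | $\log\theta/\sqrt{\theta\log n}$ |

By comparison, the bound in [1] tends to zero only when $\theta\gg\log^2n$.

## 4 Conclusion

Below the threshold for recovering positions, an edge-private graph amounts to a list of noisy tree densities. For generic models this list determines the latent homology. The equivalence is specific to edge-wise mechanisms, and for vertex-wise mechanisms we prove only Theorem 5(iii). Interactive protocols are not covered. It also remains open to describe, for a general graphon, what becomes identifiable as $\theta$ increases through constants larger than $4$.

# Appendix

## A Auxiliary Results

### A.1 Comparison with a sparse graph

Let $0<\gamma\le1$, and let $\alpha,\beta$ satisfy $|\alpha|<1$ and $|\alpha+\beta|<1$. Draw an Erdős–Rényi graph $\Gamma\sim G(n,\gamma/n)$ independently of $X$. Label its edges with conditionally independent signs $\zeta_{ij}\in\{\pm1\}$ of mean $\alpha+\beta W(X_i,X_j)$. For a component $\mathcal C$ of $\Gamma$, let $R_{\mathcal C,W}$ be the law of its signs.

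**Lemma 1.** *If $\gamma\beta^2\ge\theta$, then $\operatorname{KL}(P_W\|P_V)\le\mathbb E\sum_{\mathcal C}\operatorname{KL}(R_{\mathcal C,W}\|R_{\mathcal C,V})$.*

*Proof.* Draw bits $g_{ij}\sim\operatorname{Ber}(W(X_i,X_j))$. Both experiments arise by sending these bits through independent channels. The first channel outputs $\operatorname{Ber}(\pi+\sigma^2\rho g)$. The second outputs a sign of mean $\alpha+\beta g$ with probability $\gamma/n$, and an erasure otherwise.

For either channel, let $Q_w$ be the output law for input $\operatorname{Ber}(w)$, and let $I(w)$ be its Fisher information. Since $Q_w$ is affine in $w$, Taylor's formula gives

$$\operatorname{KL}(Q_u\|Q_w)=\int_w^u(u-s)I(s)\,ds,\qquad\text{where}\quad I_{\rm first}\le\frac\theta n\le\frac{\gamma\beta^2}n\le I_{\rm second}.\tag{4}$$

So the second channel gives the larger divergence for every pair of input laws.

Replace the first channel by the second at one pair $ij$. The law of the other outputs is unchanged. Given those outputs, $g_{ij}$ has some Bernoulli law under each hypothesis. By the chain rule and (4), the total divergence does not decrease.

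Repeating this for all pairs gives the labelled sparse graph. The law of $\Gamma$ does not depend on the graphon, and given $\Gamma$ the signs of different components are independent. ∎

### A.2 Tree counts

Let $\hat t_T$ be the average of $\prod_{e\in H}\check A_e$ over all copies $H$ of $T$ in the complete graph $K_n$. Put $\omega_T=(n\theta^{e(T)}/\operatorname{aut}(T))^{1/2}$.

**Lemma 2.** *We have $\mathbb E\hat t_T=t(T,W)$ and $\operatorname{Var}\hat t_T\le C_T(1+\theta^{-e(T)})/n$. If $\theta\to0$, then along every sequence of graphons the variables $\omega_T(\hat t_T-t(T,W))$, for finitely many distinct trees, converge jointly to independent standard normal variables.*

*Proof.* Write $\check A_e=\mathbb E[\check A_e\mid X]+\eta_e$ and expand

$$\hat t_T=\sum_Fc_F(X)\prod_{e\in F}\eta_e .$$

Here $F$ ranges over edge sets contained in a copy of $T$, and $0\le c_F\le C_Tn^{-v(F)}$. The terms are orthogonal given $X$.

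The term $c_\varnothing$ is a bounded U-statistic with mean $t(T,W)$ and variance $O(1/n)$. By (1), the nonempty forests of a given shape contribute at most

$$C_Tn^{-v(F)}(n/\theta)^{e(F)}\le C_Tn^{-1}\theta^{-e(F)}$$

to the variance. This proves the first claim.

Now let $\theta\to0$. After multiplication by $\omega_T$, the terms with $F\not\cong T$ have total variance $O(\theta)$. What remains is

$$(1+o(1))\,N_T^{-1/2}\sum_{H\cong T}\prod_{e\in H}\tilde\eta_e,$$

where $N_T$ is the number of copies and $\tilde\eta_e=\sqrt{\theta/n}\,\eta_e$. Given $X$, the $\tilde\eta_e$ are independent, centered and bounded, with variance $1+o(1)$ uniformly.

In a mixed moment, a tuple of copies $(H_1,\dots,H_s)$ contributes only if every edge lies in at least two copies. Every vertex then lies in at least two copies. Tuples with a vertex in three copies span fewer than $\frac12\sum_iv(H_i)$ vertices and are negligible. In the remaining tuples, two copies sharing a vertex share all their edges at that vertex, so they coincide by connectedness. Hence the moments converge to those given by Wick's formula. ∎

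### A.3 Polynomials

In the next two lemmas, $R\ge1$, $d$, $a$ and $b>0$ are fixed.

**Lemma 3.** *If a polynomial $f$ of degree at most $\ell$ satisfies $|f|\le1$ on $B(0,2R)$, then $\|D^jf(z)\|\le(C\ell)^j$ for $|z|\le R$ and $j\ge1$.*

*Proof.* For a unit vector $u$, the polynomial $g(s)=f(z+su)$ is bounded by $1$ on $[-1,1]$. Bernstein's growth inequality gives $|g(s)|\le(|s|+\sqrt{1+|s|^2})^\ell\le e^{\ell|s|}$ for complex $s$. Cauchy's estimate at radius $j/\ell$ gives $|g^{(j)}(0)|\le(e\ell)^j$. Polarization costs a factor of at most $e^j$. ∎

**Lemma 4.** *For $0<\delta\le1$, there are $\ell\le C\delta^{-1}\log(2/\delta)$ and at most $C\ell^d$ polynomials of degree $\ell$, bounded by $1$ on $B(0,2R)$, with the following property. For any $(a,b)$-standard law $\nu$ on $B(0,R)$, their $\nu$-expectations, known to within $c\ell^{-b}$, determine a finite set $\hat S$ with $d_H(\hat S,\operatorname{supp}\nu)\le\delta$.*

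*Proof.* Put $D=3R$ and $j=\lceil C_1\delta^{-1}\log(2/\delta)\rceil$. With $\mathsf T_j$ the Chebyshev polynomial, define

$$\chi(s)=\frac{\mathsf T_j\big(1+(\delta^2-s^2)/D^2\big)^2}{\mathsf T_j(1+\delta^2/D^2)^2}.$$

This even polynomial has degree $\ell=4j$ and takes values in $[0,1]$ on $[-D,D]$. It is at most $4e^{-j\delta/D}$ for $\delta\le|s|\le D$. Since $\chi(0)=1$, Lemma 3 gives $\chi\ge1/2$ on $[-2\delta',2\delta']$, where $\delta'=c/\ell\le\delta$.

Use the polynomials $\chi(|z-y|)$, with $y$ in a $\delta'$-net of $B(0,R)$, and put $w=a\delta'^{\,b}/8$. If $y$ is within $\delta'$ of the support, the expectation is at least $4w$. If $y$ is at distance at least $\delta$, it is at most $4e^{-j\delta/D}\le w$, provided $C_1$ is large. Given estimates accurate to within $w$, keep the points $y$ whose estimate exceeds $5w/2$. ∎

**Lemma 5.** *Let $0<\delta\le h/20$, and let $\lambda_0$ be uniform on $[-h,-\delta]\cup[\delta,h]$. For $L\ge2$, every real polynomial of degree at most $L$ satisfies*

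$$|f(0)|\le CLe^{CL\delta/h}\int|f|\,d\lambda_0 .$$

*Proof.* We use the trigonometric Remez inequality [22, §5.1]. If a trigonometric polynomial of degree $N$ is bounded by $1$ outside a subset of the circle of measure $s\le\pi/2$, then it is bounded by $e^{CNs}$ everywhere. (In this proof $\pi$ has its usual meaning.)

Put $g(t)=f(h\sin t)\cos t$ and $I=\int|f|\,d\lambda_0$. The set $\{|\sin t|<\delta/h\}$ has measure at most $2\pi\delta/h$, and the integral of $|g|$ over its complement is at most $4I$. Thus $|g|\le4LI$ outside a set of measure at most $2\pi\delta/h+1/L\le\pi/2$. Apply the inequality with $N=L+1$, and note that $g(0)=f(0)$. ∎

## B Proofs

### B.1 Proof of Theorem 1

The outline is as follows: ① expand the divergence on one sparse component; ② average over components; ③ bound the contribution of cycles.

Apply Lemma 1 with $\gamma=1/4$, $\alpha=0$ and $\beta=2\sqrt\theta\le1/4$. Write $\delta_F=t(F,W)-t(F,V)$.

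**Step ①.** With respect to uniform signs, $R_{\mathcal C,W}$ has density

$$f_W(\zeta)=\mathbb E\prod_{ij\in E(\mathcal C)}\big(1+\beta\zeta_{ij}W(X_i,X_j)\big)=\sum_{F\subseteq E(\mathcal C)}\beta^{e(F)}t(F,W)\prod_{e\in F}\zeta_e .$$

This density is at least $(1-\beta)^{e(\mathcal C)}$. The inequality $x\log(x/y)-x+y\le(x-y)^2/(2\min(x,y))$ and Parseval's identity give

$$\operatorname{KL}(R_{\mathcal C,W}\|R_{\mathcal C,V})\le\tfrac12(1-\beta)^{-e(\mathcal C)}\sum_F\beta^{2e(F)}\delta_F^2 .$$

Suppose $F$ has components $H_1,\dots,H_s$. Densities lie in $[0,1]$ and multiply over components, so

$$\delta_F^2\le s\sum_i\delta_{H_i}^2\le\sum_i2^{e(F)-e(H_i)}\delta_{H_i}^2 .$$

Summing over the edges of $F$ outside $H_i$ costs a factor of at most $(1+2\beta^2)^{e(\mathcal C)}$. Put $z=1+2\beta\le3/2$. Since $(1+2\beta^2)/(1-\beta)\le z$, we obtain

$$\operatorname{KL}(R_{\mathcal C,W}\|R_{\mathcal C,V})\le\tfrac12z^{e(\mathcal C)}\sum_{H\subseteq\mathcal C\text{ connected}}\beta^{2e(H)}\delta_H^2 .\tag{5}$$

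**Step ②.** Fix a connected $H\subseteq K_n$ and condition on $H\subseteq\Gamma$. Explore its component $\mathcal C_H$, starting from the vertices of $H$. Each new edge is a child of the vertex being explored. The number of edges outside $H$ is therefore dominated by the total number of descendants in $v(H)$ independent branching processes with offspring law $\operatorname{Bin}(n,1/(4n))$.

Let $y_j$ be the expectation of $z$ raised to the number of descendants of one root within $j$ generations. Then $y_0=1$ and $y_{j+1}\le\exp((zy_j-1)/4)$. Since $(z^2-1)/4\le\log z$ on $[1,3/2]$, induction gives $y_j\le z$. Hence

$$\mathbb E\big[z^{e(\mathcal C_H)}\mid H\subseteq\Gamma\big]\le z^{e(H)+v(H)}\le z^{3e(H)} .$$

We have $\mathbb P(H\subseteq\Gamma)=(4n)^{-e(H)}$ and $\beta^2z^3/4=\bar\theta$. Lemma 1 and (5) now yield

$$\operatorname{KL}(P_W\|P_V)\le\frac12\sum_{H\subseteq K_n\text{ connected}}(\bar\theta/n)^{e(H)}\delta_H^2 .$$

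**Step ③.** A tree $T$ has at most $n^{e(T)+1}/\operatorname{aut}(T)$ copies, which gives the sum in the theorem.

Every other connected graph consists of a spanning tree and a nonempty set of further edges. By Cayley's formula and $\bar\theta<0.053$, these graphs contribute at most

$$\frac12\sum_{v=3}^n\frac{n^v}{v!}\,v^{v-2}\Big(\frac{\bar\theta}n\Big)^{v-1}\cdot\frac{v^2\bar\theta}{2n}\,e^{v\bar\theta/2}\le\frac14\sum_{v\ge3}(3\bar\theta)^v\le9\bar\theta^3 .\qquad∎$$

### B.2 Proof of Theorem 2

The outline is as follows: ① smooth the tree counts to obtain Gaussian data; ② show that they retain all the divergence between nearby graphons; ③ rebuild the graph from them.

Put $h(W)=(\omega_Tt(T,W))_{e(T)\le k}$. After rescaling the coordinates, $G_W=N(h(W),I)$.

**Step ①.** Let $Y=(\omega_T\hat t_T)_T+s\,\xi$, where $s>0$ and $\xi$ is an independent standard normal vector. Fix $s$. Along any sequence of graphons, Lemma 2 shows that the density of $Y-h(W)$ converges pointwise to that of $N(0,(1+s^2)I)$. By Scheffé's lemma the convergence holds in total variation. It is uniform in $W$ because the sequence was arbitrary. Letting $s=s_n\to0$ sufficiently slowly gives

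$$\sup_W\operatorname{TV}\big(\mathcal L_W(Y),N(h(W),I)\big)\to0.\tag{6}$$

This defines $\mathsf K_n$.

**Step ②.** We claim that, for each fixed $R$,

$$\sup_{|h(W)-h(V)|\le R}\mathbb E_W\operatorname{KL}\big(P_W(\cdot\mid Y)\,\|\,P_V(\cdot\mid Y)\big)\to0.\tag{7}$$

By compactness, it suffices to consider sequences along which $h(W)-h(V)\to u$. By the chain rule, the expectation in (7) equals

$$\operatorname{KL}(P_W\|P_V)-\operatorname{KL}\big(\mathcal L_W(Y)\|\mathcal L_V(Y)\big).$$

Cayley's formula gives $\sum_{e(T)=j}1/\operatorname{aut}(T)\le e^{j+1}$. So the trees with more than $k$ edges contribute $O(n\theta^{k+1})=o(1)$ in Theorem 1. Since $\bar\theta/\theta\to1$, the first divergence is at most $|u|^2/2+o(1)$.

By (6), the two laws of $Y-h(V)$ converge to $N(u,I)$ and $N(0,I)$. Lower semicontinuity shows that the second divergence is at least $|u|^2/2-o(1)$. This proves (7).

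**Step ③.** Choose finitely many graphons whose vectors $h(V)$ form a maximal $1$-separated subset of the range of $h$. Let $V(y)$ be a chosen graphon whose vector is nearest to $y$, and define

$$\mathsf K_n'(y,\cdot)=P_{V(y)}(\cdot\mid Y=y).$$

If $|y-h(W)|\le R$, then $|h(V(y))-h(W)|\le2R+1$. The dimension is fixed, so the number of chosen graphons within this distance is bounded in terms of $R$ and $k$. Summing over them,

$$\operatorname{TV}\big(\mathsf K_n'\mathcal L_W(Y),P_W\big)\le\mathbb P_W(|Y-h(W)|>R)+\sum_V\mathbb E_W\operatorname{TV}\big(P_W(\cdot\mid Y),P_V(\cdot\mid Y)\big).$$

The sum tends to zero uniformly by (7) and Pinsker's inequality. By (6), the first term becomes uniformly small as $R\to\infty$, and we may replace $\mathcal L_W(Y)$ by $G_W$. ∎

### B.3 Proof of Theorem 3

*Part (i).* If $\lambda<\infty$, then $n\theta^{k+1}\to0$. Theorem 2 reduces the claim to two Gaussian laws with identity covariance whose means are at distance $\sqrt{\lambda D_k}+o(1)$. If $\lambda=\infty$, Lemma 2 shows that the density of a distinguishing tree is estimated consistently.

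*Part (ii).* Apply Lemma 1 with constants $\gamma<1$ and $0<\beta<2$ such that $\gamma\beta^2>\limsup\theta$, and with $\alpha=-\beta/2$.

On a tree component, the probabilities of sign patterns are linear combinations of forest densities, so $R_{\mathcal C,W}=R_{\mathcal C,V}$. On any other component the divergence is at most $Ce(\mathcal C)$, since the conditional sign probabilities are bounded away from zero.

Let $v$ be the size of the component of vertex $1$, and let $s$ be its number of edges beyond a spanning tree. Given its breadth-first search tree, $s$ is dominated by $\operatorname{Bin}(\binom v2,\gamma/n)$. The expected number of edges in components with a cycle is therefore

$$n\,\mathbb E\Big[\frac{v-1+s}v\mathbf 1_{s\ge1}\Big]\le n\,\mathbb Es\le\mathbb Ev^2\le C.$$

The last bound follows by domination with a subcritical branching process.

Thus the divergence is bounded in both directions. Contiguity follows from the inequality $P(E)\log(1/Q(E))\le\operatorname{KL}(P\|Q)+\log2$.

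For sharpness, take $V\equiv1/2$ and $W(x,y)=(1+xy)/2$ with uniform $x,y\in\{\pm1\}$. Both have tree densities $2^{-e(T)}$. Condition on $X$. By (1), up to an error of vanishing norm, $(\sqrt\theta/n)(\check A-\frac12\mathbf 1\mathbf 1^\top)$ is a normalized Wigner matrix with bounded independent entries under $V$. Under $W$ it is such a matrix plus a positive rank-one matrix of norm $w=\sqrt\theta/2>1$. The largest eigenvalue tends to $2$ in the first case and to $w+1/w>2$ in the second [23]. ∎

### B.4 Proof of Theorem 4

*Part (i).* The moment $\int\prod_j(W^j\mathbf 1)^{\alpha_j}d\nu$ is the density of the tree formed by attaching, for each $j$, $\alpha_j$ paths of length $j$ to a common root.

Apply Lemma 4 to the law of $\Phi_W(X_1)$ with $\delta=\tau/5$, and put $k=r\ell$. The required expectations are fixed linear combinations of $1$ and of densities of trees with at most $k$ edges. By Lemma 2, they are estimated consistently and uniformly when $n\theta^k\to\infty$. We thus obtain $\hat S$ within Hausdorff distance $\delta$ of $S=\Phi_W(M)$, with probability tending to one. Then

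$$S\subseteq\hat S^{\delta}\subseteq S^{2\delta}\subseteq\hat S^{3\delta}\subseteq S^{4\delta}.$$

Since $4\delta$ is less than the reach, the inclusions $S\subseteq S^{2\delta}\subseteq S^{4\delta}$ are homotopy equivalences. Hence $H_*(\hat S^\delta)\to H_*(S^{2\delta})$ is onto and $H_*(S^{2\delta})\to H_*(\hat S^{3\delta})$ is injective. As in [24], the ranks of $H_*(\hat S^\delta)\to H_*(\hat S^{3\delta})$ are the Betti numbers of $M$.

*Part (ii).* The map $W\mapsto\Phi_W$ is continuous, and embeddings of a closed manifold form an open set. This gives openness. An embedded closed manifold has positive reach, and a positive smooth density on it is standard. It remains to prove density.

First we make $\mathbf 1,W\mathbf 1,\dots,W^r\mathbf 1$ linearly independent. Suppose their span has dimension $j\le r$, with Gram–Schmidt basis $\phi_0,\dots,\phi_{j-1}$. Take a smooth unit function $g$ orthogonal to this span, and add a small multiple of $g\otimes\phi_{j-1}+\phi_{j-1}\otimes g$ to $W$. This leaves $W^i\mathbf 1$ unchanged for $i<j$ and gives $W^j\mathbf 1$ a component along $g$. Repeating the step achieves independence.

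Let $\phi_0=\mathbf 1,\phi_1,\dots,\phi_r$ now be the Gram–Schmidt basis. By Whitney's theorem, embeddings are dense among smooth maps $M\to\mathbb R^{2d_0+1}$. Choose one close to $(\phi_1,\dots,\phi_r)$, and orthonormalize its coordinates after $\mathbf 1$. This gives orthonormal functions $g_0=\mathbf 1,g_1,\dots,g_r$ close to the $\phi_i$. The map $(g_1,\dots,g_r)$ is still an embedding, since we applied an invertible affine transformation.

For nearby smooth unit functions $f,g$, the operator

$$I+2\,g\otimes f-\frac{(f+g)\otimes(f+g)}{1+\langle f,g\rangle}$$

is a rotation that sends $f$ to $g$ and fixes $\{f,g\}^\perp$. It differs from $I$ by a smooth kernel that tends to zero as $g\to f$. Composing $r$ such rotations gives an orthogonal operator $U$ with $U\phi_i=g_i$ for all $i$.

The kernel $W'=UWU^*$ is smooth, symmetric and arbitrarily close to $W$. Since $U\mathbf 1=\mathbf 1$, we have $W'^{\,i}\mathbf 1=UW^i\mathbf 1$. So $\Phi_{W'}$ is an invertible affine image of $(g_1,\dots,g_r)$, and is an embedding. ∎

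### B.5 Proof of Theorem 5: upper bounds

The outline is as follows: ① build vertex weights correlated with every latent coordinate; ② calibrate them; ③ estimate positions when $\theta$ is large; ④ estimate polynomial moments otherwise.

We may assume that $m$ exceeds a large constant, since otherwise the diagram of a point has error at most $1/\kappa\le C\psi_n$. Put $s=1+1/\theta$. By (3), $s\le n^{1/m}$. We may therefore assume that the powers $s^C$ below are at most $n^{1/8}$.

Take $d+5$ disjoint blocks of vertices, each of size $N=\lfloor n/(d+5)\rfloor$.

**Step ①.** A *probe* is a block $S$ together with observable vectors $(u_j)_{j\in S}$. Its matrix and energy are

$$B=\frac1N\sum_{j\in S}u_jX_j^\top J,\qquad v=\frac1N\sum_{j\in S}|u_j|^2 .$$

To *pass* it to an unused block, assign to each vertex $i$ of that block the vector $y_i=N^{-1}\sum_{j\in S}\check A_{ij}u_j$.

Condition on the positions and entries within the blocks already used. The pairs $(X_i,y_i)$ are then i.i.d. By (1), $\mathbb E[y_i\mid X_i]=BX_i$ and $\mathbb E|y_i|^2\le Csv$. The new probe therefore satisfies

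$$\mathbb Ev'\le Csv,\qquad\mathbb E\|B'-B\Lambda\|^2\le Csv/n.\tag{8}$$

If no entry between two probes has been used, their *pairing* satisfies, conditionally on the positions and the probes,

$$\mathbb E\Big\|\frac1{N^2}\sum_{i\in S,\,j\in S'}u_i\check A_{ij}u_j'^{\top}-BJB'^\top\Big\|^2\le Csvv'/n.\tag{9}$$

We use a bounded number of these operations. By Markov's inequality, with probability at least $0.9$ all energies are at most $Cs^C$ and all errors are at most $\eta=Cs^C/\sqrt n=o(1)$. We work on this event.

We need a *seed* probe whose matrix $B$ is $d\times d$ with singular values in $[c,C]$.

For $\mathcal P^\circ$, start with $u_j=1$ on one block. Its matrix is $\mu^\top J+O(\eta)$. Pass the probe to a new block and prepend the coordinate $1$ to each vector, and do this $d-1$ times. By (8), the final matrix is $K^\top J+O(\eta)$, as required.

For $\mathcal P$ with $\theta\ge C$, use one block $S$. With probability $1-o(1)$, we have $X_S^\top X_S\succeq(N\kappa/2)I$, so the nonzero eigenvalues of $X_SJX_S^\top$ have modulus at least $N\kappa/2$. A symmetric matrix with independent centered entries bounded by $w$ has norm $O(w\sqrt N)$ with probability $1-o(1)$ [25, §4.4]. Thus $\|\check A_S-X_SJX_S^\top\|\le Cn/\sqrt\theta$, where $\check A_S$ has zero diagonal.

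Let $U$ contain the $d$ leading eigenvectors of $\check A_S$, ordered by the modulus of the eigenvalues. For large $\theta$, the Davis–Kahan theorem bounds the principal angles between the column spaces of $U$ and $X_S$ by $60^\circ$. The rows of $\sqrt N\,U$ then form a seed, with $v=d$ and $B=U^\top X_SJ/\sqrt N$.

**Step ②.** Pass the seed to blocks $S_1$ and $S_2$, and pass the probe on $S_2$ to $S_3$. Let $G_1$ and $G_2$ be the symmetrized pairings of $S_1$ with $S_2$ and with $S_3$, respectively. With $F=B\Delta^{3/2}$, equations (8) and (9) give

$$G_1=F\Lambda^{-1}F^\top+O(\eta),\qquad G_2=FF^\top+O(\eta).$$

Using the matrix absolute value, define

$$\Omega=\big|G_2^{-1/2}G_1G_2^{-1/2}\big|^{-1/2}G_2^{-1/2}.$$

The matrix $O_F=(FF^\top)^{-1/2}F$ is orthogonal. Without the errors, we would have $\Omega=O_F\Delta^{1/2}O_F^\top(FF^\top)^{-1/2}$, and hence $\Omega B\Lambda=O_FJ$. The formula for $\Omega$ is Lipschitz on well-conditioned matrices, so

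$$\bar B:=\Omega B\Lambda=O_FJ+O(\eta).$$

Pass the seed to $S_4$ and multiply the resulting vectors by $\Omega$. Call them $u_j$. Conditionally on the earlier blocks, the pairs $(X_j,u_j)_{j\in S_4}$ are i.i.d., with

$$\mathbb E[u_jX_j^\top]J=\bar B,\qquad\mathbb E|u_j|^2\le v_*:=Cs^C .$$

Diagrams are stable and invariant under the orthogonal map $O_FJ$. It now suffices to estimate $\bar B\operatorname{supp}\nu$ in Hausdorff distance, at an extra cost of $O(\eta)$. Put $\gamma_0=1/(16(d+2b))$.

**Step ③.** Suppose $\theta\ge n^{\gamma_0}$. Then $s\le2$, $m\asymp\sqrt{\theta\log n}$ and $\psi_n\asymp\sqrt{\log n/\theta}$. In particular $\eta=O(\psi_n)$.

Pass the probe on $S_4$ to $S_5$. By (1), (8) and Hoeffding's inequality,

$$\max_{i\in S_5}|y_i-\bar BX_i|\le C\sqrt{\log n/\theta}$$

outside a further event of probability $o(1)$. An i.i.d. sample of size $N$ from an $(a,b)$-standard law is within Hausdorff distance $C(\log n/n)^{1/b}$ of its support with probability $1-o(1)$ [15, Theorem 3.3]. So $\{y_i\}$ is the required estimate.

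**Step ④.** Suppose $\theta<n^{\gamma_0}$. Then $m\le n^{\gamma_0}$ for large $n$, and again $\eta=O(\psi_n)$. Condition on the blocks before $S_4$.

For $i\in S_5$ and $j\in S_4$, put $z_i=\bar BX_i$ and $w_{ij}=\check A_{ij}u_j$. Given $X_i$, the vectors $w_{ij}$ are i.i.d. with mean $z_i$ and second moment at most $Cnv_*/\theta$.

Let $R=2/\kappa$, and let $f$ have degree $\ell\le c_1m$ and satisfy $|f|\le1$ on $B(0,2R)$. Writing $(N)_r$ for the falling factorial, define

$$U_i=\sum_{r=0}^\ell\frac1{r!\,(N)_r}\sum_{j_1,\dots,j_r\text{ distinct}}D^rf(z)[w_{ij_1}-z,\dots,w_{ij_r}-z].$$

This does not depend on $z$. Indeed, it is a symmetric multi-affine function of $(w_{ij})_j$ that equals $f(w)$ when all its arguments equal $w$, and polarization shows that such a function is unique. Taking $z=0$ shows that $U_i$ is observable.

Taking $z=z_i$ makes the terms orthogonal given $X_i$. Lemma 3 then gives

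$$\mathbb E\big(U_i-f(z_i)\big)^2\le\sum_{r=1}^\ell\frac{(C\ell^2v_*/\theta)^r}{r!}\le\Big(1+\frac{C\ell v_*}\theta\Big)^\ell\le\Big(1+\frac m\theta\Big)^{C\ell}\le n^{1/4}.$$

Here we used $1/r!\le\binom\ell r(e/\ell)^r$, then $s\le1+m/\theta$, and finally (3) with $c_1$ small.

For $i\ne i'$, the variables $U_i$ and $U_{i'}$ are independent given all positions and all $u_j$. Their conditional means are given by the same formula, with $w_{ij}$ replaced by $W(X_i,X_j)u_j$. These vectors have second moment at most $v_*$. Cauchy–Schwarz and the same expansion give

$$\big|\mathbb E(U_i-f(z_i))(U_{i'}-f(z_{i'}))\big|\le\sum_{r\ge1}(C\ell^2v_*/n)^r\le Cn^{-3/4}.$$

Hence $N^{-1}\sum_iU_i$ estimates $\int f(\bar Bx)\,d\nu(x)$ with mean squared error $O(n^{-3/4})$.

The law of $\bar BX_1$ is $(ca,b)$-standard and supported in $B(0,R)$. Apply Lemma 4 with $\delta=C_2\psi_n$, where $C_2$ is large enough that $\ell\le c_1m$. By Chebyshev's inequality, the probability that some estimate misses the required accuracy is at most $C\ell^{d+2b}n^{-3/4}=o(1)$. This proves the upper bounds in (i) and (ii). ∎

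### B.6 Proof of Theorem 5: lower bounds

The outline is as follows: ① construct two laws on a segment with many equal moments; ② embed them in $\mathcal P^\circ$ and separate their diagrams; ③ exchange the latent laws one vertex at a time.

For small constants $c_0$ and then $c_2$, put

$$\bar m=m+2,\quad m_0=\min(m,\log n),\quad L=\lceil2m_0\rceil+2,\quad h=c_0\frac{m_0}m,\quad\delta=c_2\psi_n .$$

Then $L\le2\bar m$ and $L/h\le5\bar m/c_0$. Since $\log\bar m\le C\log n$, we also have $\delta\le h/20$ for small $c_2$.

**Step ①.** Let $\lambda_0$ be as in Lemma 5. For polynomials of degree at most $L$,

$$\delta^b|f(0)|\le Cc_2^b(\log\bar m)^b\,\bar m^{\,1-b+Cc_2/c_0}\int|f|\,d\lambda_0\le\frac12\int|f|\,d\lambda_0 .$$

The last step uses $b>1$ and a small $c_2$. By the Hahn–Banach theorem, there is a function $u$ with $|u|\le1/2$ such that $\int fu\,d\lambda_0=\delta^bf(0)$ for all these polynomials.

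Let $\lambda_1$ be $(1-u)\lambda_0$ plus an atom of mass $\delta^b$ at zero. It is a probability measure with the same first $L$ moments as $\lambda_0$. In particular, both measures have mean zero. Both are $(c,b)$-standard: at the origin use the atom for radii up to $2\delta$, and in all other cases use the density.

**Step ②.** Put $x_0=e_1/\sqrt2$. Let $\nu_*$ be uniform on the points

$$x_0+\tfrac13e_2\qquad\text{and}\qquad x_0\pm\tfrac13(e_j+e_{j+1}),\quad 2\le j<d .$$

For $\iota\in\{0,1\}$, let $\nu_\iota$ be the equal mixture of $\nu_*$ and the law of $x_0+te_d$ with $t\sim\lambda_\iota$. All products $x^\top Jy$ between support points lie in $[1/4,3/4]$. The two laws share $\mu$ and $\Delta$.

As $c_0\to0$, these moments approach those of the equal mixture of $\nu_*$ and the point mass at $x_0$. For that mixture, $\Delta$ is positive definite and tridiagonal, with nonzero entries next to the diagonal. Hence $e_1,\Lambda e_1,\dots,\Lambda^{d-1}e_1$ are independent. Since $\mu=\sqrt2\,\Lambda e_1$, the matrix $K$ is invertible.

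The map $Q$ in (2) is the same for both laws, is well-conditioned, and sends $K$ to $QK$. So the canonical versions of $\nu_0$ and $\nu_1$ lie in $\mathcal P^\circ$ when $c_0$, $a$ and $\kappa$ are small.

Put $\delta_*=|Qe_d|\delta$. In degree zero, the first diagram contains $(0,\delta_*)$. The second contains $(0,\delta_*/2)$ twice, and all its other points have death time at least $c$. Therefore the bottleneck distance is at least $\delta_*/2\ge c\psi_n$.

**Step ③.** Change the laws of $X_1,\dots,X_n$ from $\nu_0$ to $\nu_1$ one at a time, and consider the change at vertex $i$. Reveal the other positions, all edges not incident to $i$, and any public randomness.

For an edge-wise mechanism, the output is then a post-processing of the flipped $i$th row, which we call $\omega$. For a vertex-wise mechanism, each message from $j\ne i$ is an $\varepsilon$-private function of the bit $A_{ij}$. It can be simulated from a flipped copy of that bit, so we let $\omega$ consist of the flipped row and the message of $i$.

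Let $F_\omega$ be the density of $\omega$ as a function of the row, extended multilinearly to $[0,1]^{n-1}$. If $X_i=x_0+te_d$, the entries of the row are independent with means $\rho/2+t\rho g_j$, where $g_j=e_d^\top JX_j\in[-1,1]$. At $t=0$, the variable $\omega$ is independent of the other positions. The likelihood ratio with respect to $t=0$ is

$$\sum_{S\subseteq[n]\setminus\{i\}}(t\rho)^{|S|}\,c_S(\omega)\prod_{j\in S}g_j,\qquad c_S(\omega)=\frac{\partial_SF_\omega(\frac\rho2\mathbf 1)}{F_\omega(\frac\rho2\mathbf 1)} .$$

In both cases the terms are orthogonal at $t=0$, and $\rho^{2|S|}c_S^2\le(C\theta/n)^{|S|}$:

- In the edge-wise case, $c_S$ is a product of independent centered factors, each bounded by $\sigma^2/\pi$.
- In the vertex-wise case with $d\ge3$, the $g_j$ are independent and centered. Changing one bit changes $F_\omega$ by a factor of at most $e^2$, so $|c_S|\le(2e^2)^{|S|}$. Also $n\rho^2\le C\theta$ because $\varepsilon$ is fixed.

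The contributions of $\nu_*$ cancel, and so do all terms with $|S|\le L$. The squared total variation distance for this one change is thus at most

$$\sum_{r>L}\frac{(C\theta h^2)^r}{r!}\le\sum_{r>L}z^r,\qquad z=\frac{eC\theta h^2}L\le C'c_0^2\,\frac{\theta m_0}{m^2}.$$

If $m\le\log n$, then (3) gives $m\ge\theta$, and so $\theta/m\le2(1+m/\theta)^{-1}=2n^{-1/m}$. If $m>\log n$, then (3) gives $\theta\log n\le m^2$. In either case $z\le n^{-1/m_0}/100$ for small $c_0$. The sum is then at most $z^L\le10^{-4}n^{-2}$.

Adding the $n$ changes, the two output laws are within total variation $1/100$. Le Cam's two-point argument gives the lower bounds in (i) and (iii). The lower bound also holds for $\mathcal P\supseteq\mathcal P^\circ$.

Finally, let $\theta\le1/64$. Take the laws of $(1/\sqrt2,w)$ with $w$ uniform on $\{\pm t\}^{d-1}$, for $t=1/(4d)$ and $t=1/(2d)$. Both lie in $\mathcal P$ and have tree densities $2^{-e(T)}$, while their degree-zero diagrams are at distance at least $1/(4d)$. By Theorem 1, their divergence is at most $9\bar\theta^3<0.002$. Hence $\mathfrak R_n(\mathcal P)\ge c$. ∎
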